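\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{{\bf E}}
\newcommand{\eps}{\epsilon}
\newcommand{\fh}{\hat f}
\newcommand{\F}{{\cal F}}
\newcommand{\C}{{\cal C}}
\newcommand{\G}{{\cal G}}
\newcommand{\Rk}{{\cal R}}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\eopp}{\hfill$\Box$\medskip}

\begin{document}

\title{Piecewise Convex Function Estimation:\\
A Threshold in the Number of Change Points\\ under Uncorrelated Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function with a fixed bound on the $L_2$ norm of its $m$th derivative is
measured at $N$ equally spaced points. Its $\ell$th derivative is known to
change sign at most $K$ times, with $m$, $\ell$ and $K$ fixed. The errors are
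only assumed to be centered and uncorrelated with a common variance. We
determine when the shape information improves the usual rate,
$N^{-2m/(2m+1)}$, of the worst case mean integrated square error (MISE). It
does so if and only if $\ell>m$ and $K<\ell$. The minimax rate is then
$N^{-2\ell/(2\ell+1)}$, and an undersmoothed constrained spline attains it.
For $K\ge\ell$, no estimator improves on the usual rate, even if the errors are
martingale differences with a known distribution. Independent Gaussian errors
have no such threshold in $K$. For $\ell>m$, we also find the exact order of
the tradeoff between the risks on the two sides of the threshold. An estimator
that keeps the usual rate for $K=\ell$ cannot have a faster rate even at $f=0$.
Finally, for $\ell\ge2$, the worst case mean square error of constrained least
squares at $f=0$ has order $\ln N/N$, $\ln^3N/N$ or $1$ according as
$K<\ell-1$, $K=\ell-1$ or $K\ge\ell$.
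\end{abstract}

\section{Introduction}\label{I}

Our question is: how much accuracy is gained by knowing that a function has few
change points of convexity? We are given $N$ noisy measurements of $f(t)$. A
change point of $\ell$-convexity is a sign change of $f^{(\ell)}$. For
$\ell=2$, a convex curve has none, an S-shaped curve has one and a bell-shaped
curve has two.

Riedel \cite{Riedel} showed that smoothing splines with constraints on the
change points retain the MISE rate $N^{-2m/(2m+1)}$ for $f$ in the Sobolev
space $W_{m,2}$. His error bounds for constrained splines are stated under his
Assumption A, which asks only that the errors be uncorrelated. His pilot
estimator of the change points is analyzed for Gaussian errors. We ask when the
shape information can be turned into a better rate under Assumption A.

For independent errors with light tails, the rate $N^{-2\ell/(2\ell+1)}$ for
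piecewise $\ell$-convex least squares goes back to Mammen \cite{Mammen}. There
the number of change points does not affect the exponent. Sharper bounds are
given in \cite{Bellec,Chatterjee,GS} for convex functions and in \cite{Feng}
for S-shaped functions. Han and Wellner \cite{HW} and Kuchibhotla and Patra
\cite{KP} allow heavy tails, with independent observations. They relate the
robustness of least squares to the size of the local envelopes of the function
class, and our upper bound has the same spirit. The closest precedent for a
threshold is due to Baraud \cite{Baraud}, who shows that isotonic least squares
tolerates unequal error variances while unimodal least squares does not. In our
notation, this compares $K=0$ with $K=1$ for $\ell=1$ and a particular
estimator.

In this article, we drop independence altogether and obtain matching upper and
lower bounds over all estimators. For $\ell>m$, the minimax rate jumps at
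$K=\ell$. The reason is geometric. An isolated bump needs $\ell$ sign changes
in its $\ell$th derivative. Uncorrelated noise can imitate such a bump at a
random location, and no estimator can tell the imitation from the real one.
With fewer than $\ell$ sign changes, every fine scale feature is visible at
coarser scales, and second moments of the errors suffice. For bounded curves
and square error at the measurement points, convex and S-shaped functions have
the rate $N^{-4/5}$, while a second inflection point slows it to $N^{-1/2}$.

In Section \ref{Upper}, we bound the error of constrained least squares and of
constrained splines for $K<\ell$. In Section \ref{Lower}, we prove the lower
bound for $K\ge\ell$ and assemble the minimax rates. In Section \ref{Adapt}, we
determine the cost of not knowing on which side of the threshold $f$ lies.
Section \ref{Ext} lists questions that remain open. The appendices contain the
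proof of the main upper bound.

\section{Expected error with fewer than $\ell$ change points}\label{Upper}

The measurements are
\begin{equation}
y_i=f(t_i)+\eps_i,\qquad t_i=i/N,\quad i=1,\ldots,N .
\end{equation}

\noindent{\bf Assumption A} {\em The errors satisfy $\E\eps_i=0$ and
${\bf Cov}[\eps_i,\eps_j]=\sigma^2\delta_{i,j}$. Their joint law is otherwise
arbitrary and may depend on $N$.}

\medskip
We write $\|\cdot\|$ for the $L_2[0,1]$ norm, $|\cdot|$ for the Euclidean norm
and $\theta=(f(t_i))_{i\le N}$ for the sample vector. Let
$\Delta v_i=v_{i+1}-v_i$. We denote by $\C_K$ the set of $v\in{\mathbb R}^N$
such that $\Delta^\ell v$ has at most $K$ sign changes, zeros being ignored.
This is a finite union of closed convex cones.

\medskip
\noindent{\bf Definition} {\em The number of $\ell$-change points,
$\kappa(f)$, is the supremum, over equally spaced finite grids in $[0,1]$, of
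the number of sign changes of the $\ell$th differences of $f$ on the grid.}

\medskip
If $f^{(\ell)}$ is continuous, $\kappa(f)$ is its number of sign changes. If
$\ell\ge2$ and $f^{(\ell)}$ is a finite measure, $\kappa(f)$ is at most its
number of sign changes. This is the variation diminishing property of
B-splines \cite[Ch.~10]{Karlin}. For integers $m,\ell\ge1$ and $K\ge0$, and for
$R>0$, we set
\[
\F_K=\{f\in W_{m,2}:\ \|f^{(m)}\|\le R,\ \kappa(f)\le K\},\qquad
\Rk(\fh,f)=\sup\E\|\fh-f\|^2 ,
\]
where the supremum is over the error laws that satisfy Assumption A. Unless
stated otherwise, $N$ is large and the positive constants $c$ and $C$ depend
only on $m,\ell,K,R$ and $\sigma$.

The condition $\kappa(f)\le K$ is preserved by pointwise limits. The minimizers
below therefore exist by compactness, and any measurable choice may be used.
We pass from sums to integrals with the standard inequality
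\begin{equation}\label{samp}
\|g\|^2\le C\Big[\frac1N\sum_{i=1}^Ng(t_i)^2+N^{-2m}\|g^{(m)}\|^2\Big],
\end{equation}
which follows from polynomial interpolation at $m$ consecutive points. Given a
vector estimate $\hat\theta$, its {\em rounding} to $\F_K$ is a function
$\fh\in\F_K$ whose sample vector is nearest to $\hat\theta$. By (\ref{samp})
and the triangle inequality,
\begin{equation}\label{round}
\|\fh-f\|^2\le C\big[N^{-1}|\hat\theta-\theta|^2+N^{-2m}\big]
\qquad\hbox{for } f\in\F_K .
\end{equation}

The following theorem is the basis of our improved rates.

\begin{thm}[Least squares below the threshold]\label{Main}
Let Assumption A hold with $N\ge2$, $\ell\ge2$ and $K<\ell$. Let
$\theta\in\C_K$ differ by at most $B$ in each coordinate from some polynomial
of degree less than $\ell$. Set $Q=NB^2/\sigma^2$ and
\[
\Omega=\sup_{v\in\C_K}\Big[2\langle\eps,v-\theta\rangle
-\tfrac12|v-\theta|^2\Big].
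\]
With a constant $C$ depending only on $\ell$,
\begin{equation}\label{Om}
\E\,\Omega\le C\sigma^2\times
\begin{cases}
Q^{1/(2\ell+1)}+\ln N, & K\le\ell-2,\\
Q^{1/(2\ell+1)}+Q^{1/(2\ell+2)}\ln^2N+\ln^3N, & K=\ell-1 .
\end{cases}
\end{equation}
Any least squares estimate $\hat\theta$ over a subset of $\C_K$ that contains
$\theta$ satisfies $|\hat\theta-\theta|^2\le2\Omega$.
\end{thm}

The proof is in Appendix \ref{PROOF}. We apply the theorem to the constrained
smoothing spline of \cite{Riedel}, with the change point locations left free:
\begin{equation}\label{spline}
\fh_\lambda\in\arg\min\Big\{\frac1N\sum_{i=1}^N|y_i-g(t_i)|^2
+\lambda\|g^{(m)}\|^2:\ g\in W_{m,2},\ \kappa(g)\le K\Big\}.
\end{equation}

\begin{cor}[Undersmoothed constrained spline]\label{Spl}
Let $\ell>m$, $K<\ell$ and $N^{-2m}\le\lambda\le N^{-2\ell/(2\ell+1)}$. Then
\[
\sup_{f\in\F_K}\Rk(\fh_\lambda,f)\le CN^{-2\ell/(2\ell+1)} .
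\]
\end{cor}

\pf By Taylor's formula, Theorem \ref{Main} applies with $B=R$, and it gives
$\E\,\Omega\le CN^{1/(2\ell+1)}$. Let $u$ be the sample vector of
$\fh_\lambda-f$. Comparing $\fh_\lambda$ with $f$ in (\ref{spline}) yields
\[
\frac{|u|^2}{2N}+\lambda\|\fh_\lambda^{(m)}\|^2\le\frac\Omega N+\lambda R^2 .
\]
Since $\lambda\ge N^{-2m}$, (\ref{samp}) gives
$\|\fh_\lambda-f\|^2\le C(\Omega/N+\lambda R^2)$. \eopp

The logarithmic terms $\ln N$ and $\ln^3N$ in (\ref{Om}) cannot be reduced.

\begin{thm}[Fitting pure noise]\label{Noise}
Let $\ell\ge2$ and $f=0$, and let $\hat\theta$ be a least squares estimate over
$\C_K$. Taking the supremum over the error laws of Assumption A,
\[
\sup\E|\hat\theta|^2\ \asymp\ \sigma^2\times
\begin{cases}
\ln N, & K\le\ell-2,\\ \ln^3N, & K=\ell-1,\\ N, & K\ge\ell .
\end{cases}
\]
\end{thm}

\pf Since $\C_K$ is a union of lines through the origin,
\[
|\hat\theta|^2=\sup\{\langle\eps,v\rangle^2:\ v\in\C_K,\ |v|=1\}\le|\eps|^2 .
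\]
This bound and Theorem \ref{Main} with $B=0$ give the upper bounds.

The supremum is convex in $\eps$. For the lower bounds, it therefore suffices
to use a centered vector $\zeta$ with covariance $\Sigma\le\sigma^2I$. Adding
an independent $N(0,\sigma^2I-\Sigma)$ vector restores Assumption A and, by
Jensen's inequality, does not decrease the expectation. Below, $\pm$ is an
independent random sign.

For $K\ge\ell$, take $\zeta=\pm\sigma\sqrt N$ times a uniformly chosen
coordinate vector. Each coordinate vector lies in $\C_\ell$.

For $K\le\ell-2$, let $w_a$ be the unit vector proportional to
$(\exp(-i/2^a))_{i\le N}$, for $a=1,\ldots,L=\lfloor\log_2N\rfloor$. Then
$w_a\in\C_0$ and $0\le\langle w_a,w_b\rangle\le C2^{-|a-b|/2}$. Thus
$\sum_aw_aw_a^T\le CI$, and we take $\zeta=\pm c\sigma\sqrt L\,w_a$ with $a$
uniform.

For $K=\ell-1$, we adapt the classical Hilbert matrix example for the
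sharpness of the Rademacher--Menshov inequality \cite{KS}. Choose $n$ uniformly
among the $L\asymp\ln N$ powers of two in $[\sqrt N,N/2]$. Then choose an
integer $x$ uniformly in $(3n/2,2n]$, and set
\[
\zeta_i=\pm\frac{c\sigma\sqrt{nL}}{x+\frac12-i}\quad\hbox{for } n<i\le2n,
\qquad \zeta_i=0\quad\hbox{otherwise}.
\]
The matrix $1/(x+\frac12-i)$ has norm at most $\pi$ by Hilbert's inequality,
and the ranges $(n,2n]$ are disjoint. Hence
$\E\langle\zeta,w\rangle^2\le2\pi^2c^2\sigma^2|w|^2$ for all $w$, and
$\Sigma\le\sigma^2I$ for small $c$. The indicator $v$ of $\{1,\ldots,x\}$ lies
in $\C_{\ell-1}$, and
$\langle\zeta,v\rangle^2/|v|^2\ge\frac12c^2\sigma^2L\ln^2(n/2)$. \eopp

\section{Lower bounds and minimax rates}\label{Lower}

The last case of Theorem \ref{Noise} concerns a single estimator. We now show
that no estimator escapes the threshold.

Let $\phi(t)$ be proportional to $[t(1-t)]^{\ell+m+2}$ on $[0,1]$ and zero
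elsewhere, with $\|\phi^{(m)}\|=1$. Then $|\phi|\le1$. On $[0,1]$,
$\phi^{(\ell)}$ is a nonnegative function times a polynomial of degree $\ell$,
so it has at most $\ell$ sign changes. For an integer $2\le M\le N$ and an
amplitude $a$, set $h=1/M$ and
\[
\phi_x(t)=a\,\phi(Mt-x+1),\qquad x=1,\ldots,M .
\]
These bumps do not overlap, and $\kappa(\phi_x)\le\ell$. We use the same symbol
for a bump and for its sample vector.

\begin{lemma}[Imitation of a bump]\label{Imit}
Let $0<\alpha\le1$ and $8\alpha a^2h^2N\le\sigma^2$. There is an error law $P$
that satisfies Assumption A, makes the $\eps_i$ martingale differences, and
obeys the inequality of measures
\begin{equation}\label{dom}
P\ \ge\ \frac{\alpha}{4M}\sum_{x=1}^M N\big(\phi_x,\tfrac12\sigma^2I\big).
\end{equation}
\end{lemma}

\pf With probability $1-\alpha$, set $\zeta=0$. Otherwise select $x$ uniformly.
Given $x$, let the $\zeta_i$ be independent, equal to $\phi_x(t_i)$ with
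probability $1-q$ and to $-\phi_x(t_i)(1-q)/q$ with probability $q=1/(4Nh)$.
The vector $\phi_x$ has at most $2Nh$ nonzero entries, so $\zeta=\phi_x$ with
conditional probability at least $1/2$. Also,
$\E\zeta_i^2\le\alpha ha^2/q\le\sigma^2/2$.

Let $\eps=\zeta+Z+\eta$ with independent summands, where
$Z\sim N(0,\frac12\sigma^2I)$. The $\eta_i$ are independent and symmetric, have
variance $\sigma^2/2-\E\zeta_i^2$, and are nonzero with probability at most
$1/(2N)$. Given the selection, the $\eps_i$ are independent and centered. Thus
they are martingale differences with variance $\sigma^2$. Restricting to the
events $\{\zeta=\phi_x,\ \eta=0\}$ after the selection of $x$ gives (\ref{dom}).
\eopp

\begin{thm}[No gain at or above the threshold]\label{LB}
Let $K\ge\ell$. For each large $N$, there is one error law satisfying
Assumption A such that, for $0\le j\le m$ and every estimator $\hat g$,
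\begin{equation}\label{LBeq}
\sup_{f\in\F_K}\E\|\hat g-f^{(j)}\|^2\ge cN^{-2(m-j)/(2m+1)} .
\end{equation}
The errors may be taken to be martingale differences. Alternatively, they may
be taken to be bounded uniformly in $N$.
\end{thm}

\pf Take $a=Rh^{m-1/2}$. Then $\phi_x\in\F_K$ and
$\delta_j^2\equiv\|\phi_x^{(j)}\|^2\asymp h^{2(m-j)}$. Let $M$ be the least
integer with $8R^2h^{2m+1}N\le\sigma^2$, and use the law of Lemma \ref{Imit}
with $\alpha=1$. Denote by $\E_{x,x'}$ the expectation for
$y\sim N(\phi_x+\phi_{x'},\frac12\sigma^2I)$. By (\ref{dom}), the average risk
over $f=\phi_1,\ldots,\phi_M$ is at least
\[
\frac1{4M^2}\sum_{x<x'}\E_{x,x'}\Big[\|\hat g-\phi_x^{(j)}\|^2
+\|\hat g-\phi_{x'}^{(j)}\|^2\Big]
\ \ge\ \frac1{4M^2}\binom M2\delta_j^2\ \ge\ \frac{\delta_j^2}{16}.
\]
Since $h\asymp N^{-1/(2m+1)}$, this proves (\ref{LBeq}).

For bounded errors, let $\Sigma=M^{-1}\sum_x\phi_x\phi_x^T$. Its eigenvalues
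are at most $2a^2h^2N\le\sigma^2$. Take $\eps=\pm\phi_x+Z$, where $x$ is
uniform, $Z=(\sigma^2I-\Sigma)^{1/2}\xi$, and $\xi$ is an independent vector of
independent random signs. Assumption A holds. With $e_x=\phi_x/|\phi_x|$, the
square root equals $\sigma(I-\sum_xb_xe_xe_x^T)$ with $0\le b_x\le1$. The $e_x$
have disjoint supports of size at most $2Nh$ and entries $O((Nh)^{-1/2})$.
Hence $|\eps_i|\le C$. The law of $\eps$ dominates $1/(2M)$ times the sum of
the laws of $\phi_x+Z$, so the same pairing argument applies. \eopp

The estimator in Theorem \ref{LB} may use full knowledge of the error law. Thus
for $K\ge\ell$, none of the rates in Theorem 2.1 of \cite{Riedel} can be
improved uniformly over $\F_K$. We can now state our main result.

\begin{thm}[Minimax MISE]\label{Minimax}
For fixed $m,\ell\ge1$ and $K\ge0$,
\[
\inf_{\fh}\sup_{f\in\F_K}\Rk(\fh,f)\ \asymp\
\begin{cases}
N^{-2\ell/(2\ell+1)}, & \hbox{if $\ell>m$ and $K<\ell$},\\
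N^{-2m/(2m+1)}, & \hbox{otherwise.}
\end{cases}
\]
For independent $N(0,\sigma^2)$ errors, the minimax MISE over $\F_K$ has order
$N^{-2s/(2s+1)}$ with $s=\max(m,\ell)$, for every fixed $K$.
\end{thm}

\pf {\em Lower bounds.} Take $M\asymp N^{1/(2s+1)}$ and the functions
\[
c\Big[t^\ell+c'h^s\sum_{x=1}^M\omega_x\phi(Mt-x+1)\Big],
\qquad\omega\in\{0,1\}^M .
\]
For small $c$ and $c'$, they have a positive $\ell$th derivative and belong to
$\F_0$. Changing one $\omega_x$ changes the function by order $h^{2s+1}$ in
squared norm. Under Gaussian errors, the corresponding Kullback--Leibler
divergence is $O(Nh^{2s+1})=O(1)$. Assouad's lemma \cite[Ch.~2]{Tsybakov} gives
the lower bound $cN^{-2s/(2s+1)}$. The remaining case, $\ell>m$ and $K\ge\ell$,
is Theorem \ref{LB}.

{\em Upper bounds.} For $D\le N$, let $\Pi_D$ be the orthogonal projection of
${\mathbb R}^N$ onto the piecewise polynomials of degree less than $m$ on $D$
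equal subintervals. Assumption A and Taylor's formula give
\begin{equation}\label{proj}
\E|\Pi_D\eps|^2\le mD\sigma^2,\qquad
|(I-\Pi_D)\theta|^2\le CND^{-2m}\|f^{(m)}\|^2 .
\end{equation}
Rounding $\Pi_Dy$ with $D\asymp N^{1/(2m+1)}$ attains $N^{-2m/(2m+1)}$ in all
cases. The faster rate under Assumption A is Corollary \ref{Spl}.

It remains to treat Gaussian errors with $\ell>m$ and arbitrary $K$. Here we
follow the usual argument for dyadic partitions \cite{Donoho}. Apply Lemma
\ref{Part} with $\tau=\sigma^2$. It gives a partition of $\{1,\ldots,N\}$ into
at most $D=CN^{1/(2\ell+1)}$ dyadic blocks, on which $\theta$ has a piecewise
polynomial approximation of degree less than $\ell$ with squared error at most
$D\sigma^2$. Counting binary trees, there are at most $4^{D+\log_2(2N)}$ such
partitions. In Gaussian noise, least squares over a union of $T$ subspaces of
dimension at most $d$ has risk at most $C[A^2+\sigma^2(d+\ln T)]$, where $A$ is
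the distance from $\theta$ to the union \cite[Ch.~4]{Massart}. This risk is
$O(D)$, and rounding completes the proof. \eopp

The jump is larger when only a bound on $|f|$ is assumed.

\begin{cor}[Bounded functions]\label{Bdd}
Let $\ell\ge2$. Consider the class $\{f:\ \sup|f|\le R,\ \kappa(f)\le K\}$ with
the loss $N^{-1}|\hat\theta-\theta|^2$. The minimax risk under Assumption A has
order $N^{-2\ell/(2\ell+1)}$ if $K<\ell$, and order $N^{-1/2}$ if $K\ge\ell$.
\end{cor}

\pf For $K<\ell$, use Theorem \ref{Main} and the Assouad family with $s=\ell$.
For $K\ge\ell$, repeat the pairing argument of Theorem \ref{LB} with $a=R$ and
$h\asymp N^{-1/2}$. Each bump then has $N^{-1}|\phi_x|^2\asymp N^{-1/2}$.
Conversely, $\Delta\theta$ has at most $K+\ell-1$ sign changes, so $\theta$ has
total variation at most $2R(K+\ell)$. Averaging $y$ over $D\asymp\sqrt N$
nearly equal blocks has risk $O(1/D+D/N)$. \eopp

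\section{Data-based choice of the number of change points}\label{Adapt}

In the setting of \cite{Riedel}, the number of change points is unknown and is
estimated in a first stage. One might hope to switch to (\ref{spline}) whenever
the first stage finds fewer than $\ell$ change points, and so obtain both rates
of Theorem \ref{Minimax}. Under Assumption A, no procedure does this.

\begin{thm}[Tradeoff across the threshold]\label{Trade}
Let $\ell>m$ and $K\ge\ell$. Let $\rho_N\ge N^{-2m/(2m+1)}$ with $\rho_N\to0$.

(a) If $\sup_{f\in\F_K}\Rk(\fh,f)\le\rho_N$, then
\begin{equation}\label{TradeEq}
\Rk(\fh,0)\ \ge\ cN^{-1}\rho_N^{-1/(2m)} .
\end{equation}
The same bound holds for $\Rk(\fh,f_0)$ at every $f_0\in C^\ell[0,1]$ with
$\|f_0^{(m)}\|\le R/2$ and $\kappa(f_0)\le K-2\ell-2$.

(b) There is an estimator with $\sup_{f\in\F_K}\Rk(\fh,f)\le C\rho_N$ and
\[
\sup_{f\in\F_{\ell-1}}\Rk(\fh,f)\le
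C\max\Big\{N^{-1}\rho_N^{-1/(2m)},\ N^{-2\ell/(2\ell+1)}\Big\}.
\]
\end{thm}

\pf (a) Adding rare terms $\eta_i$ as in Lemma \ref{Imit} shows that some law
satisfying Assumption A dominates $\frac12N(0,\frac12\sigma^2I)$. Thus $\fh$
has MISE at most $2\rho_N$ on $\F_K$ under $N(0,\frac12\sigma^2I)$ errors.

Take $a=Rh^{m-1/2}$ and the largest $M$ for which
$\delta^2\equiv\|\phi_x\|^2\ge8\rho_N$. Then $h\asymp\rho_N^{1/(2m)}$. Apply
Lemma \ref{Imit} with $\alpha=\min\{1,\sigma^2/(8R^2h^{2m+1}N)\}$. Since
$\|\fh\|^2\ge\frac12\|\phi_x\|^2-\|\fh-\phi_x\|^2$, (\ref{dom}) gives
\[
\Rk(\fh,0)\ge\frac\alpha4\Big(\frac{\delta^2}2-2\rho_N\Big)
\ge\frac{\alpha\delta^2}{16}\ge c\min\Big\{\rho_N,\frac1{Nh}\Big\}.
\]
The hypothesis on $\rho_N$ implies $\rho_N\ge N^{-1}\rho_N^{-1/(2m)}$, and
(\ref{TradeEq}) follows.

For general $f_0$, replace $R$ by $R/2$ and take for $\phi$ a B-spline of
degree $\ell-1$ with simple knots in $(0,1)$, normalized as before. It lies in
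$W_{m,2}$ because $\ell>m$. Its $\ell$th derivative consists of $\ell+1$ point
masses, each of which adds at most two sign changes to $f_0^{(\ell)}$. Hence
$f_0+\phi_x\in\F_K$, and the same argument applies to $\fh-f_0$.

(b) Let $\tilde\theta$ be the sample vector of a least squares estimate over
$\F_{\ell-1}$. With $D=\lceil\rho_N^{-1/(2m)}\rceil$, set
$\hat\theta=\Pi_Dy+(I-\Pi_D)\tilde\theta$ and round it to $\F_K$. We have
\[
|\hat\theta-\theta|^2=|\Pi_D\eps|^2+|(I-\Pi_D)(\tilde\theta-\theta)|^2 .
\]
By (\ref{proj}), the first term has expectation $O(D)$, and the second is
$O(ND^{-2m})$ for every $f\in\F_K$. For $f\in\F_{\ell-1}$, the second term also
has expectation $O(N^{1/(2\ell+1)})$ by Theorem \ref{Main}. Both claims follow
from (\ref{round}). \eopp

By part (a) and Theorem \ref{Minimax}, the bound in (b) has the best possible
order. An estimator with the usual rate on $\F_\ell$ has no better worst case
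rate at $f=0$. At the other extreme, an estimator with the optimal rate on
$\F_{\ell-1}$ has maximal risk at least of order $N^{-2m/(2\ell+1)}$ on
$\F_\ell$.

\section{Potential Extensions}\label{Ext}

\begin{itemize}
\item Our lower bound for $K\ge\ell$ covers derivatives, but our improved rate
for $K<\ell$ concerns $f$ only. We have not determined the minimax rates for
derivatives below the threshold.

\item The unfavorable errors in Section \ref{Lower} are dependent, and their
law changes with $N$, as Assumption A permits. The lower bounds do not address
independent errors or a single fixed stationary error process.

\item We have used equally spaced points. It would be useful to know which
rates of decay of the star discrepancy preserve Corollary \ref{Spl}.
\end{itemize}

\section{Summary}

With uncorrelated errors and equally spaced measurements, a fixed bound $K$ on
the number of $\ell$-change points improves the minimax MISE rate on a Sobolev
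ball exactly when $\ell>m$ and $K<\ell$ (Theorem \ref{Minimax}). In that range,
the constrained spline attains the Gaussian rate once its smoothing parameter
is reduced. Outside that range, the rate obtained in \cite{Riedel} is optimal.
Theorem \ref{Trade} shows that the gain requires prior knowledge that $K<\ell$,
or else a loss of accuracy for functions with $\ell$ change points.

\appendix

\section{Inequalities for Sequences with Few Change Points}\label{INEQ}

A {\em block}, $I$, is a set of $n$ consecutive integers. We write $I^*$ for
$I$ extended by $n$ points on each side, and $I^+$ for $I$ extended by $4n$
points on each side. The Euclidean norm over $I$ is $|\cdot|_I$. Differences
``on $I$'' are those that involve only entries in $I$. Let $k_I(v)$ be the
number of sign changes of $\Delta^\ell v$ on $I^*$. We place each sign change
at the first index that carries the new sign.

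The following lemma quantifies the absence of isolated bumps. Its proof uses
the classical device of multiplying by a polynomial with the same sign changes.
The constant does not depend on their locations.

\begin{lemma}\label{Loc}
Let $I$ have length $n$, and let $1\le r\le\ell-k_I(v)$. With $C$ depending
only on $\ell$,
\begin{equation}\label{LocEq}
\sum_{i,\,i+r\in I}|\Delta^rv_i|\le Cn^{1/2-r}|v|_{I^*} .
\end{equation}
\end{lemma}

\pf The claim is trivial for $n\le8\ell$. Let $n>8\ell$, $I=\{1,\ldots,n\}$ and
$k=k_I(v)$. Denote the sign changes by $z_1<\cdots<z_k$, and choose the sign of
$p(i)=\pm\prod_a(i-z_a)$ so that $p\,\Delta^\ell v\ge0$ on $I^*$. Let
$\psi_i={\rm sign}(\Delta^rv_i)$ if $i,i+r\in I$, and $\psi_i=0$ otherwise.

Write $\nabla w_i=w_i-w_{i-1}$. Let $\Psi_0$ vanish for $i\le0$ and solve
$\nabla^{\ell-r}\Psi_0=\psi$. Since $k\le\ell-r$, we have
$|\nabla^k\Psi_0|\le Cn^{\ell-r-k}$ on $I^*$. Subtract from $\Psi_0$ the
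polynomial of degree less than $k$ that interpolates it at $z_1,\ldots,z_k$,
and call the result $\Psi$. A divided difference of order $k$ at distinct
integers is a convex combination of those at consecutive integers in between.
Newton's remainder formula therefore gives
\begin{equation}\label{Psi}
|\Psi(i)|\le Cn^{\ell-r-k}|p(i)|\le Cn^{\ell-r},\qquad i\in I^* .
\end{equation}

Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to one on
$[-\frac14,\frac54]$ and to zero outside $[-\frac12,\frac32]$. Set
$\chi_i=\chi_0(i/n)$. Where $\chi$ is locally one,
$\nabla^\ell(\chi\Psi)=\nabla^r\psi$. On each of the two blocks that make up
$I^*\setminus I$, $\Psi$ is a polynomial of degree less than $\ell$. By
(\ref{Psi}), its $a$th derivative there is $O(n^{\ell-r-a})$. The product rule
now yields
\[
|\nabla^\ell(\chi\Psi)-\nabla^r\psi|\le Cn^{-r},\qquad
|\nabla^\ell(\chi p)|\le Cn^{k-\ell},
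\]
and both sequences vanish outside $I^*$. Summing by parts,
\[
\sum_{i,\,i+r\in I}|\Delta^rv_i|=\Big|\sum v\,\nabla^r\psi\Big|
\le\Big|\sum\chi\Psi\,\Delta^\ell v\Big|+Cn^{-r}\sum_{i\in I^*}|v_i| .
\]
By (\ref{Psi}), the sign condition and a second summation by parts,
\[
\Big|\sum\chi\Psi\,\Delta^\ell v\Big|
\le Cn^{\ell-r-k}\sum\chi\,p\,\Delta^\ell v
\le Cn^{-r}\sum_{i\in I^*}|v_i| .
\]
The Cauchy--Schwarz inequality completes the proof. \eopp

With differences taken on $I$, define
\[
V_I(v)=\max_I|v_i|+\sum|\Delta v_i|,\qquad
L_I(v)=\max_I|v_i|+n\max|\Delta v_i| .
\]
The maximum modulus of a sequence is at most its mean modulus plus its total
variation. The cases $r=1,2$ of (\ref{LocEq}) thus give
\begin{align}
V_I(v)&\le Cn^{-1/2}|v|_{I^*}\qquad\hbox{if } k_I(v)\le\ell-1,\label{V}\\
L_I(v)&\le Cn^{-1/2}|v|_{I^*}\qquad\hbox{if } k_I(v)\le\ell-2.\label{L}
\end{align}

We next partition the indices by a stopping rule of the Birman--Solomjak type
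\cite{BS}. Fix $\theta\in{\mathbb R}^N$, and let $e(J)$ be the minimum of
$|\theta-P|_J$ over polynomials $P$ of degree less than $\ell$. A dyadic block,
$I=\{a2^b+1,\ldots,(a+1)2^b\}$, is {\em $\tau$-good} if
$I^+\subset\{1,\ldots,N\}$ and $e(I^+)^2\le\tau$. Otherwise it is {\em bad}.
Dyadic sub-blocks of good blocks are good. Let $\G_\tau$ be the family of
maximal good blocks, which are disjoint. Let $E_\tau$ be the set of indices in
$\{1,\ldots,N\}$ that they do not cover.

\begin{lemma}\label{Part}
Let $N\ge2$ and $\tau>0$, and let $K\ge0$ be arbitrary. Let $\theta\in\C_K$
differ by at most $B$ in each coordinate from a polynomial of degree less than
$\ell$. With $C$ depending only on $\ell$ and $K$,
\[
\nu(\tau)\equiv\#\G_\tau+\#E_\tau\le
C\big[(NB^2/\tau)^{1/(2\ell+1)}+\ln N\big].
\]
Each index belongs to at most $C$ of the blocks $I^*$, $I\in\G_\tau$.
\end{lemma}

\pf Every member of $\G_\tau$ is a half of a bad block, and every point of
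$E_\tau$ is a bad block of length one. It suffices to count the bad blocks of
length at most $N$ that meet $\{1,\ldots,N\}$.

Let ${\cal Z}$ consist of $1$, $N$ and the sign changes of
$\Delta^\ell\theta$. For each length $n$, at most $C$ dyadic blocks have
distance less than $14n$ from ${\cal Z}$. These contribute $C\ln N$ in total.
Every other block lies in a maximal dyadic block $A$ whose distance from
${\cal Z}$ is at least $14$ times its length, $s$. By maximality, that distance
is less than $29s$. So there are at most $C$ such blocks $A$ for each $s$.

The block $(A^+)^*$ avoids ${\cal Z}$. We apply Lemma \ref{Loc} to $A^+$ with
$r=\ell$, after subtracting the polynomial in the hypothesis. The sum of
$|\Delta^\ell\theta|$ on $A^+$ is then at most $CBs^{1-\ell}$. For $I\subset A$
of length $n$, the discrete Taylor formula gives
\[
e(I^+)\le Cn^{\ell-1/2}\sum_{i,\,i+\ell\in I^+}|\Delta^\ell\theta_i| .
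\]
For fixed $n$, the blocks $I^+$ lie in $A^+$ and cover each index at most nine
times. With $x=s/n$, the number of bad blocks of length $n$ in $A$ is therefore
at most
\[
\min\big\{x,\ Cx^{1/2-\ell}(sB^2/\tau)^{1/2}\big\}.
\]
Summing over the powers of two, $x$, gives $C(sB^2/\tau)^{1/(2\ell+1)}$.
Summing this over the powers of two, $s\le N$, gives the bound on $\nu(\tau)$.

Finally, let $I,J\in\G_\tau$ have lengths $n$ and $n'$, and let
$i\in I^*\cap J^*$. If $J_1$ is the parent of $J$, all points of $J_1^+$ are
within $11n'$ of $i$. If $11n'\le3n$, then $J_1^+\subset I^+$, so $J_1$ is good
and $J$ is not maximal. Thus all blocks of $\G_\tau$ whose extensions contain
$i$ have comparable lengths. Being disjoint, they are bounded in number. \eopp

\section{Proof of Theorem \ref{Main}}\label{PROOF}

The last assertion follows from $|y-\hat\theta|\le|y-\theta|$, which gives
$|\hat\theta-\theta|^2\le2\langle\eps,\hat\theta-\theta\rangle$. We prove
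(\ref{Om}).

For a block $I=\{a+1,\ldots,a+n\}$, let $S_j=\eps_{a+1}+\cdots+\eps_{a+j}$ and
\[
X_I=\frac1{\sqrt n}\Big[|S_n|+\frac1n\sum_{j<n}|S_j|\Big],\qquad
Y_I=\frac1{\sqrt n}\max_{j\le n}|S_j| .
\]
Assumption A gives $\E X_I^2\le4\sigma^2$. The Rademacher--Menshov inequality
for orthogonal random variables \cite{KS} states that
$\E Y_I^2\le\sigma^2(2+\log_2n)^2$. For any vector $u$, summation by parts
yields
\begin{equation}\label{Abel}
\Big|\sum_{i\in I}\eps_iu_i\Big|
\le\sqrt n\,\min\{X_IL_I(u),\ Y_IV_I(u)\}.
\end{equation}

Set $\tau=\sigma^2$ and $\tau'=\sigma^2(1+Q^{1/(2\ell+2)})$. The families
$\G_\tau$ and $\G_{\tau'}$ are not random, and each block of the first lies in
a block of the second. Fix $v\in\C_K$ and let $u=v-\theta$. Call $I\in\G_\tau$
{\em regular} if $k_I(v)\le\ell-2$ and $k_I(\theta)\le\ell-2$.

{\em Regular blocks.} Let $P$ attain $e(I^+)$ and write $u=(v-P)-(\theta-P)$.
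Subtracting $P$ does not alter the $\ell$th differences. Also,
$|\theta-P|_{I^*}\le\sqrt\tau$ and $|v-P|_{I^*}\le|u|_{I^*}+\sqrt\tau$. Applying
(\ref{L}) to both terms and then using (\ref{Abel}),
\[
\Big|\sum_{i\in I}\eps_iu_i\Big|\le CX_I\big(|u|_{I^*}+\sqrt\tau\big).
\]
Define $X\ge0$ by
$X^2=\sum_{I\in\G_\tau}X_I^2+\sum_{i\in E_\tau}\eps_i^2$. We use the
Cauchy--Schwarz inequality and the bounded overlap in Lemma \ref{Part}. The
regular blocks and $E_\tau$ together contribute to $\langle\eps,u\rangle$ at
most
\begin{equation}\label{Reg}
CX\Big(|u|+\sqrt{\nu(\tau)\tau}\Big),\qquad\hbox{where }
\E X^2\le4\sigma^2\nu(\tau).
\end{equation}
If $K\le\ell-2$, every block is regular. Since $X$ does not depend on $v$,
maximizing over $|u|$ gives $\Omega\le C[X^2+\nu(\tau)\tau]$. Lemma \ref{Part}
then proves the first case of (\ref{Om}).

{\em Irregular blocks.} Let $K=\ell-1$, so that $K\ge1$. If $I$ is irregular,
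$I^*$ contains all $K$ sign changes of $\Delta^\ell v$ or all $K$ sign changes
of $\Delta^\ell\theta$. By bounded overlap, there are at most $C$ irregular
blocks. Their positions depend on $v$, so we control them through the coarser
family $\G_{\tau'}$.

Let $I\subset J\in\G_{\tau'}$, where $J$ has length $n'$. Decomposing $u$ as
before and using (\ref{V}),
\[
V_I(u)\le V_J(u)\le C\big(|u|+\sqrt{\tau'}\big)/\sqrt{n'} .
\]
Each partial sum of the errors in $I$ is a difference of two partial sums in
$J$, so its modulus is at most $2\sqrt{n'}\,Y_J$. Let $Y$ be the maximum of
$Y_J$ over $\G_{\tau'}$, or zero if this family is empty. By (\ref{Abel}), the
irregular blocks contribute at most
\begin{equation}\label{Irr}
CY\big(|u|+\sqrt{\tau'}\big),\qquad\hbox{where }
\E Y^2\le\sum_{J\in\G_{\tau'}}\E Y_J^2\le C\sigma^2\nu(\tau')\ln^2N .
\end{equation}
Adding (\ref{Reg}) and (\ref{Irr}) and maximizing over $|u|$,
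\[
\Omega\le C\big[X^2+\nu(\tau)\tau+Y^2+\tau'\big].
\]
Lemma \ref{Part} gives $\nu(\tau)\le C[Q^{1/(2\ell+1)}+\ln N]$ and
$\nu(\tau')\le C[Q^{1/(2\ell+2)}+\ln N]$. Taking expectations proves the second
case of (\ref{Om}). \eopp

\end{document}
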